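# Belief networks one unit narrower than their input are universal classifiers with unbounded error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sigmoid Belief Networks, Universal Approximation, Minimal Width

**Abstract**

Sigmoid belief networks pass information from layer to layer through binary stochastic units. Le Roux and Bengio (2010) showed that layers of $n$ units can compute any Boolean function of $n$ bits. We show that, for $n\ge3$, layers of $n-1$ units suffice if the correct label only has to be the more probable one on every input. For $n\ge19$, layers of $n-2$ units do not suffice. We also prove that the saving cannot be made robust. For almost every function, a network of any depth with fewer than $n$ units in its first hidden layer has an input on which it is right with probability below $\frac12+2n^{5/4}2^{-n/4}$. All results concern layered networks without skip connections.

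## 1 Introduction

A sigmoid belief network (Neal, 1992) is a stack of layers of binary units, each of which fires with a probability determined by the preceding layer. When the network is used as a classifier, everything it knows about an input has to pass through its first hidden layer. If this layer has fewer units than the input has bits, some information is lost on every pass.

Rojas (2003) gave a universal classifier which, written without skip connections, has $n+1$ units per layer on $n$ binary inputs. Le Roux and Bengio (2010, Theorem 6) lowered the width to $n$, using $2^{n-1}+1$ layers. Their technique descends from the probability transfers of Sutskever and Hinton (2008). It was refined for generative models by Montúfar and Ay (2011) and extended to conditional distributions by Merkh and Montúfar (2022), who also discuss necessary conditions. All of this work asks for arbitrarily accurate outputs, and it is then no surprise that $n-1$ bits cannot stand in for $n$.

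A stochastic classifier can be correct in a weaker sense. If the right label has probability above $\frac12$ on every input, a majority vote over enough passes recovers it. This is the *unbounded error* criterion of Paturi and Simon (1986). To our knowledge, no universal width below $n$ was known under this criterion, and width $n-1$ had not been ruled out even for a fixed success probability such as $0.51$.

We settle both questions. For every $n\ge3$ and every Boolean function of $n$ bits, a network with $2^{n-1}$ hidden layers of size $n-1$ makes the right label the more probable one on all inputs (Theorem 3). For $n\ge19$ this width is optimal: with $n-2$ units, almost every function is misclassified on more than 2% of the inputs (Theorem 4). Width $n-1$ lies exactly at the capacity threshold of Cover (1965). Any fixed first layer of this size serves at most half of all functions, so the layer has to be adapted to the function, and the construction has no dimensions to spare.

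We then show that width $n$ remains necessary as soon as one asks for appreciable confidence. At width $n-1$, for almost every function, the success probability on the worst input exceeds $\frac12$ by less than $2n^{5/4}2^{-n/4}$ (Theorem 5). The best average accuracy of a single pass tends to $13/16$ (Theorem 6).

## 2 Sigmoid Belief Nets

We write $H_n=\{0,1\}^n$ and $N=2^n$. A network has an input $\mathbf x\in H_n$, hidden layers $\mathbf h^1,\dots,\mathbf h^L$ numbered from the input, and one output unit $y$. Given the preceding layer, the units of a layer are independent. Each equals 1 with probability $\mathrm{sigm}(I)=1/(1+e^{-I})$, where $I$ is an affine function of the preceding layer, and equals 0 otherwise. Weights are arbitrary real numbers and no connection skips a layer. The *width* is the size of the largest hidden layer. It matters that the units transmit bits, since a single real-valued unit could encode the whole input.

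The *advantage* of a network on a function $f:H_n\to\{0,1\}$ is
$$\min_{\mathbf x}\,P\big(y=f(\mathbf x)\mid\mathbf x\big)-\tfrac12 .$$
The network *decides* $f$ if its advantage is positive. We put $\sigma=2f-1$.

Suppose that the first hidden layer has $m$ units, with affine inputs $\ell_1,\dots,\ell_m$. Let $g(\mathbf h)=P(y=1\mid\mathbf h^1=\mathbf h)$ and $c_{\mathbf h}=g(\mathbf h)-\frac12$. Then
$$P(y=1\mid\mathbf x)-\tfrac12=\sum_{\mathbf h\in H_m}P(\mathbf h^1=\mathbf h\mid\mathbf x)\,c_{\mathbf h}=\frac{F(\mathbf x)}{\prod_i\big(1+e^{\ell_i(\mathbf x)}\big)},\tag{1}$$
where
$$F(\mathbf x)=\sum_{\mathbf h\in H_m}c_{\mathbf h}\exp\Big(\sum_{i=1}^m h_i\,\ell_i(\mathbf x)\Big).\tag{2}$$

We call $f$ *representable with $m$ units* if some function of the form (2), with arbitrary real coefficients, satisfies $\sigma F>0$ on all of $H_n$. By eq. 1, a function decided by a network with $m$ units in its first hidden layer is representable with $m$ units.

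## 3 Universal Classifier of Width $n-1$

Throughout this section $n\ge3$ and $D=2^{n-2}$.

### 3.1 Overview

Given a sequence of inputs, a *change* is a pair of consecutive inputs on which $f$ differs. The proof has four steps.

- The layers after the first can implement any coefficients $c_{\mathbf h}$, up to scale, without extra width. It is therefore enough to represent $f$ with $n-1$ units.
- If a linear form sorts the cube into a sequence with few changes, a polynomial in one variable represents $f$.
- If a certain half of the cube has many changes, one unit can be used to reverse every second label in that half. This turns many changes into few, and the degrees of freedom saved can be spent on the other half.
- Averaging over the symmetries of the cube shows that one of these two cases always applies.

### 3.2 Using probability transfers for the readout

**Lemma 1.** *Let $m\ge2$, $g:H_m\to(0,1)$ and $\varepsilon>0$. There are $2^m-1$ layers of size $m$, followed by an output unit, such that $|P(y=1\mid\mathbf h)-g(\mathbf h)|<\varepsilon$ for every starting state $\mathbf h\in H_m$.*

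*Proof.* We apply the construction of Le Roux and Bengio (2010, Theorem 1) to all units of a layer at once. Fix $\mathbf a\in H_m$ and $\pi\in(0,1)^m$. The quantities $e_j=|h_j-a_j|$ are affine on $H_m$. Give unit $i$ the input
$$\mathrm{sigm}^{-1}(\pi_i)+w(1-2a_i)\Big(me_i-\sum_{j\ne i}e_j\Big).$$
If $\mathbf h=\mathbf a$, the unit fires with probability $\pi_i$. Otherwise the second term is at least $w$ when $h_i=1$ and at most $-w$ when $h_i=0$. As $w\to\infty$, the layer sends $\mathbf a$ to a chosen product distribution and copies every other state.

Every distribution supported on an edge of the cube is a limit of such product distributions. One layer can thus approximate a *transfer*, which sends one state to any distribution on an edge and fixes the other states. Only finitely many layers are used, so it suffices to reproduce $g$ exactly with exact transfers.

If $g$ is constant, the bias of the output unit is enough. Otherwise, let $\mathbf h^-$ minimize $g$, let $\mathbf h^+$ maximize it, and let $\mathbf a\ne\mathbf h^+$ be a neighbor of $\mathbf h^-$. Call $g(\mathbf h)$ the value of $\mathbf h$. Each of the following transfers preserves the expected value.

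1. The cube stays connected when $\mathbf a$ is removed, so some path from $\mathbf h^-$ to $\mathbf h^+$ avoids $\mathbf a$. It contains an edge $\{\mathbf u,\mathbf u'\}$ with $g(\mathbf u)\le g(\mathbf a)\le g(\mathbf u')$. Send $\mathbf a$ to a distribution on this edge with mean value $g(\mathbf a)$.
2. The state $\mathbf a$ is now unoccupied. Send $\mathbf h^+$ to $\mathbf a$, and redefine the value of $\mathbf a$ as $g(\mathbf h^+)$.
3. Send each of the $2^m-3$ states $\mathbf h\notin\{\mathbf h^-,\mathbf h^+,\mathbf a\}$, in turn, to the distribution on the edge $\{\mathbf h^-,\mathbf a\}$ with mean value $g(\mathbf h)$.

Only $\mathbf h^-$ and $\mathbf a$ remain occupied. The output unit reads the bit in which they differ and fires with probability $g(\mathbf h^-)$ or $g(\mathbf h^+)$ accordingly. □

**Lemma 2.** *If $f$ is representable with $m\ge2$ units, then a network with $2^m$ hidden layers of size $m$ decides $f$.*

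*Proof.* Use the functions $\ell_i$ of the representation in the first layer. Choose $\eta>0$ so that $g(\mathbf h)=\frac12+\eta c_{\mathbf h}$ lies in $(0,1)$ for all $\mathbf h$. With this $g$, eq. 1 has the sign $\sigma(\mathbf x)$ at every input. These finitely many strict inequalities still hold when $g$ is replaced by a close enough approximation from Lemma 1. □

### 3.3 One Sequence

We shall repeatedly use the following fact. If signs with $k$ changes are prescribed at points $0<s_1<s_2<\cdots$, then a polynomial of degree $k$ takes these signs. It is obtained by placing one simple root strictly inside each gap where the sign changes, so all its roots are positive.

This device is classical. Alon *et al.* (1985) used it to bound the sign rank of matrices. Counting changes along a linear form also underlies multilevel threshold elements (Olafsson and Abu-Mostafa, 1988).

**Theorem 1.** *Let $t$ be a linear form that is injective on $H_n$. If $f$ has at most $2D-1$ changes when $H_n$ is listed by increasing $t$, then $f$ is representable with $n-1$ units.*

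*Proof.* Take $\ell_i=2^{i-1}t$ for $1\le i\le n-1$. The functions (2) are then exactly the polynomials of degree at most $2D-1$ in $s=e^{t}$. □

### 3.4 Two Sequences

We now split the cube into the halves
$$A=\{\mathbf x:x_1=x_2\},\qquad B=\{\mathbf x:x_1\ne x_2\}.$$
The form
$$t(\mathbf x)=x_1+2x_3+4x_4+\dots+2^{n-2}x_n\tag{3}$$
maps each half bijectively onto $\{0,\dots,2D-1\}$. We list each half by increasing $t$. Let $\alpha$ and $\beta$ be the numbers of changes of $f$ along $A$ and $B$.

When $\alpha=\beta$, polynomials will fall short by one degree. The next lemma, an instance of the classical integral formula for the interpolation error, supplies the missing root.

**Lemma 3.** *Let $\theta_1,\dots,\theta_k$ be distinct positive numbers and $\omega(s)=\prod_i(s-\theta_i)$. Let $r$ be a nonzero polynomial of degree less than $k$ with no negative root. There is a polynomial $p$ of degree less than $k$ such that $\big(p(s)-r(s)\log s\big)/\omega(s)$ has the same nonzero sign at all $s>0$ other than the $\theta_i$.*

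*Proof.* Fix such an $s$ and put $\rho_i=r(\theta_i)/\omega'(\theta_i)$. Partial fractions in $u$ give
$$\frac{r(-u)}{\omega(-u)\,(u+s)}=\frac{r(s)}{\omega(s)}\cdot\frac1{u+s}-\sum_{i=1}^k\frac{\rho_i}{s-\theta_i}\cdot\frac1{u+\theta_i}.$$
The left side is $O(u^{-2})$ at infinity, so the coefficients on the right add up to zero. Integrating therefore yields
$$\int_0^\infty\frac{r(-u)}{\omega(-u)}\,\frac{du}{u+s}=-\frac{r(s)\log s}{\omega(s)}+\sum_{i=1}^k\frac{\rho_i\log\theta_i}{s-\theta_i}.$$
The last sum equals $p(s)/\omega(s)$ for a polynomial $p$ of degree less than $k$. Neither $r(-u)$ nor $\omega(-u)$ vanishes for $u>0$, so the integral is nonzero and its sign does not depend on $s$. □

**Theorem 2.** *If $\max(\alpha,\beta)\ge D$, then $f$ is representable with $n-1$ units.*

*Proof.* Replacing $x_2$ by $1-x_2$ exchanges $A$ and $B$ and leaves $t$ unchanged. We may thus assume that $\beta\ge\alpha$ and $\beta\ge D$. Put
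$$\kappa=\beta-D,\qquad s=e^{t},\qquad z=x_1-x_2 .$$
Since $\beta\le2D-1$, we have $0\le\kappa\le D-1$.

*The half $B$.* Along $B$, the value of $z$ alternates between $-1$ and $1$. The product $\sigma z$ therefore changes exactly where $\sigma$ does not, which happens $2D-1-\beta=D-1-\kappa$ times. Let $q$ be a polynomial of degree $D-1-\kappa$, with only positive roots, such that $q(s)$ has the sign $\sigma z$ on $B$. Set
$$r(s)=s^\kappa q(s).$$
Then $r$ has degree $D-1$ and no negative root. The function $z\,r(s)$ has the sign $\sigma$ on $B$ and vanishes on $A$.

*The half $A$.* There are a polynomial $\tilde p$ of degree less than $\beta$ and a scalar $\tilde\lambda$ such that
$$G=\tilde p(s)+\tilde\lambda\,t\,r(s)$$
has the sign $\sigma$ on $A$. If $\alpha<\beta$, take $\tilde\lambda=0$ and a polynomial of degree $\alpha$. If $\alpha=\beta$, place $\theta_1,\dots,\theta_\beta$ strictly inside the gaps between values of $s$ where $\sigma$ changes along $A$. Lemma 3 applies with $k=\beta>D-1$. Since $t=\log s$, it gives a function of the required form whose sign is that of $\omega$ or of $-\omega$. This function or its negative is $G$.

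For small $\eta>0$, the function $\eta G+z\,r(s)$ has the sign $\sigma$ on both halves. With $p=\eta\tilde p$ and $\lambda=\eta\tilde\lambda$, it reads
$$F_0=p(s)+(z+\lambda t)\,r(s),\qquad\deg p\le D+\kappa-1.\tag{4}$$

*The units.* It remains to approximate $F_0$ by functions of the form (2). For $\mu\ne0$, take

- $\ell_i=2^{i-1}t$ for $1\le i\le n-2$,
- $\ell_{n-1}=\kappa t+\mu(z+\lambda t)$.

The functions (2) are now exactly
$$P_0(s)+s^\kappa e^{\mu(z+\lambda t)}P_1(s),\qquad\deg P_0,\ \deg P_1\le D-1.$$
Because $\kappa\le D$, we can write $p=p_0+s^\kappa p_1$ with $\deg p_0,\deg p_1\le D-1$. The choice $P_0=p_0-r/\mu$ and $P_1=p_1+q/\mu$ respects the degree bounds and gives
$$F_\mu=p_0(s)+s^\kappa e^{\mu(z+\lambda t)}p_1(s)+\frac{e^{\mu(z+\lambda t)}-1}{\mu}\,r(s).$$
As $\mu\to0$, $F_\mu$ tends to $F_0$ at each of the finitely many inputs. Hence $\sigma F_\mu>0$ for small $\mu$. □

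Theorem 1 needs few changes and Theorem 2 needs many. They refer to different sequences, but the sequences can be chosen so that their steps have almost the same distribution of Hamming lengths. This gives our main result.

**Theorem 3 (Universal classifiers).** *For every $n\ge3$ and every $f:H_n\to\{0,1\}$, there is a sigmoid belief network with $2^{n-1}$ hidden layers of size $n-1$ such that $P(y=f(\mathbf x)\mid\mathbf x)>\frac12$ for all $\mathbf x\in H_n$.*

*Proof.* By Lemma 2, it suffices to represent $f$ with $n-1$ units. A symmetry $\phi$ of the cube permutes the coordinates and complements some of them. It is an invertible affine map, so it suffices to represent $f\circ\phi$ for one $\phi$. By Theorem 2, we may assume that every $f\circ\phi$ has at most $D-1$ changes along $A$.

Let $\delta_j$ be the fraction of pairs at Hamming distance $j$ on which $f$ differs. The symmetries act transitively on such pairs. For uniformly random $\phi$, any fixed pair at distance $j$ is therefore labeled differently by $f\circ\phi$ with probability $\delta_j$.

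When a $k$-bit counter runs from $0$ to $2^k-1$, exactly $2^{k-i}$ of its steps alter $i$ bits, for $1\le i\le k$. Every step alters the lowest bit. The sequence $A$ is an $(n-1)$-bit counter whose lowest bit is duplicated, so it has $2^{n-j}$ steps of length $j$ for $2\le j\le n$. Averaging our assumption over $\phi$ gives
$$\sum_{j=2}^n2^{n-j}\delta_j\le D-1.\tag{5}$$

Next, write an input as $(x_1,v)$, where $v=x_2+2x_3+\dots+2^{n-2}x_n$ ranges over $\{0,\dots,2D-1\}$. Sorting the whole cube by the injective form $\frac32x_1+v$ gives the sequence
$$(0,0),\,(0,1),\,(1,0),\,(0,2),\,(1,1),\,\dots,\,(0,2D-1),\,(1,2D-2),\,(1,2D-1).$$
Its steps are of three kinds.

- The first and last steps have length 1.
- The steps from $(0,v+1)$ to $(1,v)$, for $0\le v\le2D-2$, alter $x_1$ and undo one step of an $(n-1)$-bit counter. There are $2^{n-j}$ of length $j$, for $2\le j\le n$.
- The steps from $(1,v)$ to $(0,v+2)$, for $0\le v\le2D-3$, alter $x_1$ and advance an $(n-2)$-bit counter, with $x_2$ fixed at either of its two values. There are $2^{n-j}$ of length $j$, for $2\le j\le n-1$.

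By eq. 5, the expected number of changes of $f\circ\phi$ along this sequence is
$$2\delta_1+2\sum_{j=2}^n2^{n-j}\delta_j-\delta_n\ \le\ 2D-2+2\delta_1.$$
If $\delta_1<1$, this is less than $2D$. Some $f\circ\phi$ then has at most $2D-1$ changes, and Theorem 1 applies.

If $\delta_1=1$, then $f$ is the parity function or its complement. The injective form $\sum_i(1+4^{-i})x_i$ sorts the cube by number of ones, which gives $n$ changes. Since $n\le2^{n-1}-1$ for $n\ge3$, Theorem 1 applies again. □

The condition $n\ge3$ cannot be dropped. With one unit, eq. 2 represents only linear threshold functions, and the parity of two bits is not one of them.

## 4 Lower Bounds on the Width

The bounds of this section restrict only the first hidden layer. The later layers may be arbitrarily wide and numerous. We assume $n\ge19$. A smaller first layer can always be padded with ignored units, so it suffices to treat the largest size allowed in each statement.

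### 4.1 Counting with an adjustable first layer

Cover (1965) counted the labelings that are linearly separable in a fixed feature space. Here the features depend on weights that may be tuned to the function, so we also use the following result.

**Warren's theorem** (Warren, 1968). *Given $N$ real polynomials of degree at most $k$ in $\nu\le N$ variables, at most $(4ekN/\nu)^\nu$ vectors of $\{-1,1\}^N$ occur as their vector of signs.*

Applying this to all the parameters of eq. 2 would lose a factor exponential in $2^m$, which we cannot afford. We first eliminate the coefficients by describing a solution through its support vectors, as in sample compression (Floyd and Warmuth, 1995).

**Lemma 4.** *Let $1\le m\le n-1$ and let $U$ be a subspace of $\mathbb R^{H_m}$ of dimension $d\ge1$. The number of functions representable with $m$ units and a coefficient vector in $U$ is at most*
$$2^{3n^3}\sum_{j=0}^d\binom Nj .$$

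*Proof.* Let $\xi$ list the exponentials of the $m(n+1)\le n^2$ weights and biases of the first layer. Each exponential in eq. 2 is a monomial in $\xi$ of degree at most $n^2$. After fixing a basis of $U$, we can write $F(\mathbf x)=a_{\mathbf x}(\xi)\cdot u$ with $u\in\mathbb R^d$, where the entries of $a_{\mathbf x}(\xi)$ are polynomials of degree at most $n^2$. For each function $f$ being counted, fix one value $\xi_f$ that represents it.

Let $b\in\mathbb R^{H_n}$. For $S\subseteq H_n$, let $M_S$ be the matrix with rows $a_{\mathbf x}$, $\mathbf x\in S$. When these rows are linearly independent, put
$$\Delta_S=\det(M_SM_S^T)>0,\qquad\lambda^S=(M_SM_S^T)^{-1}b_S,\qquad u^S=M_S^T\lambda^S,$$
with $\Delta_\emptyset=1$ and $u^\emptyset=0$. For $\mathbf x\notin S$, the quantity $a_{\mathbf x}\cdot u^S-b_{\mathbf x}$ is a nonzero linear function of $b$. We can therefore fix one $b$ at which it is nonzero for all of the finitely many choices of $\xi_f$, $S$ and $\mathbf x$.

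Now fix $f$ and set $\xi=\xi_f$. The polyhedron
$$\{u:\ \sigma(\mathbf x)(a_{\mathbf x}\cdot u-b_{\mathbf x})\ge0\text{ for all }\mathbf x\}$$
contains every large positive multiple of a vector representing $f$, so it is nonempty. Let $u$ be its point of least norm. By the optimality conditions, $u$ is a nonnegative combination of the vectors $\sigma(\mathbf x)a_{\mathbf x}$ of the tight constraints. By Carathéodory's theorem for cones, it is a positive combination of a linearly independent subfamily, indexed by a set $S$ with $|S|\le d$. Tightness gives $u=u^S$. Hence
$$\sigma(\mathbf x)=\begin{cases}\operatorname{sign}\big(\Delta_S\,\lambda^S_{\mathbf x}\big)&\text{if }\mathbf x\in S,\\[2pt]\operatorname{sign}\big(\Delta_S\,(a_{\mathbf x}\cdot u^S-b_{\mathbf x})\big)&\text{if }\mathbf x\notin S.\end{cases}$$

By Cramer's rule, for fixed $S$ these $N$ expressions are polynomials in $\xi$ of degree at most $2dn^2\le2Nn^2$, and they do not depend on $f$. By Warren's theorem, each $S$ accounts for at most $(22n^2N^2)^{n^2}$ functions. This is at most $2^{3n^3}$, because $22n^2\le2^n$. □

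**Theorem 4 (Minimal width).** *For all but a fraction $2^{3n^3-0.046N}$ of the functions $f$, every network with at most $n-2$ units in its first hidden layer has $P(y=f(\mathbf x)\mid\mathbf x)\le\frac12$ on more than 2% of the inputs. In particular, for $n\ge19$, the least width that decides all Boolean functions of $n$ bits is exactly $n-1$.*

*Proof.* Suppose that $P(y=f(\mathbf x)\mid\mathbf x)>\frac12$ on at least 98% of the inputs. Adding a small positive constant to all the $c_{\mathbf h}$ removes any zeros of $F$ and preserves its other signs. Thus $f$ differs in at most $0.02N$ places from a function representable with $n-2$ units.

We use the bound $\sum_{j\le\tau N}\binom Nj\le2^{N\,\mathrm{Ent}(\tau)}$ for $\tau\le\frac12$, where $\mathrm{Ent}$ is the binary entropy. By Lemma 4 with $d=N/4$, the number of such $f$ is at most
$$2^{3n^3}\,2^{N\,\mathrm{Ent}(1/4)}\,2^{N\,\mathrm{Ent}(0.02)}\le2^{3n^3+0.954N}.$$
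For $n\ge19$ we have $3n^3<0.046N$, so some function is not among them. Theorem 3 gives the matching upper bound. □

### 4.2 The advantage at width $n-1$

With $n-1$ units we have $d=N/2$, and Lemma 4 gives no information, as Theorem 3 requires. A positive advantage, however, leaves room to move the coefficients into a slightly smaller subspace, where the binomial sum drops sharply. Ben-David *et al.* (2002) combined random dimension reduction with counting to bound Euclidean margins. Our reduction removes only a small fraction of the dimensions and changes every coefficient only slightly.

**Theorem 5 (Vanishing advantage).** *For all but a fraction $2^{-n^3}$ of the functions $f$, every network with at most $n-1$ units in its first hidden layer has advantage less than*
$$\gamma=2n^{5/4}\,2^{-n/4}.$$

*Proof.* An advantage is always below $\frac12$, so we may assume $\gamma<\frac12$. Let
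$$M=\Big\lceil\frac n{2\gamma^2}\Big\rceil,\qquad k=\Big\lfloor\frac N{2M}\Big\rfloor .$$
Then $2\le M\le n/\gamma^2=\sqrt N/(4n^{3/2})$, so $\frac32n^{3/2}\sqrt N\le k\le N/4$. Fix $k$ disjoint sets $T_1,\dots,T_k\subseteq H_{n-1}$ of size $M$. Draw independent uniform signs $\epsilon_{\mathbf h}$ and define
$$U_\epsilon=\Big\{c:\ \sum_{\mathbf h\in T_j}\epsilon_{\mathbf h}c_{\mathbf h}=0\text{ for }1\le j\le k\Big\}.$$
This subspace has dimension $N/2-k$.

Let $\mathcal F$ be the set of functions on which some such network has advantage at least $\gamma$. For $f\in\mathcal F$, fix such a network. Its coefficients in eq. 1 satisfy $|c_{\mathbf h}|\le\frac12$. Put
$$\bar c_j=\frac1M\sum_{\mathbf h\in T_j}\epsilon_{\mathbf h}c_{\mathbf h}.$$
Hoeffding's inequality gives $P(|\bar c_j|\ge\gamma)\le2e^{-2\gamma^2M}\le2e^{-n}$. Hence, with probability at least $1-Ne^{-n}\ge\frac12$, all the $|\bar c_j|$ are less than $\gamma$.

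In that event, set $c'_{\mathbf h}=c_{\mathbf h}-\epsilon_{\mathbf h}\bar c_j$ for $\mathbf h\in T_j$, and $c'_{\mathbf h}=c_{\mathbf h}$ outside these sets. Then $c'\in U_\epsilon$, and each coefficient has moved by less than $\gamma$. The middle expression of eq. 1 is an average of the coefficients, so it also moves by less than $\gamma$ and keeps its sign at every input. Thus $c'$ represents $f$.

By averaging, there is one choice of $\epsilon$ for which at least half of $\mathcal F$ is representable with coefficients in $U_\epsilon$. Lemma 4 and Hoeffding's bound on the binomial tail give
$$\frac{|\mathcal F|}{2^N}\le2\cdot2^{3n^3}\,e^{-2k^2/N}\le2^{3n^3+1}e^{-9n^3/2}\le2^{-n^3}.\qquad\square$$

For any fixed success probability strictly between $\frac12$ and 1, required on every input, the width $n$ of Le Roux and Bengio (2010) is therefore optimal for large $n$.

Theorem 5 concerns the worst input. A single pass can do better on average, and we can say by how much. Define the *accuracy* of a network as $\frac1N\sum_{\mathbf x}P(y=f(\mathbf x)\mid\mathbf x)$.

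**Theorem 6 (Accuracy of one pass).** *For all but a fraction $2^{-n^3}$ of the functions $f$, the supremum of the accuracy over networks with $n-1$ units in the first hidden layer is within $n^{3/2}2^{-n/2}$ of $13/16$.*

*Proof.* The first layer can be sampled as $h_i=\mathbf 1[\ell_i(\mathbf x)>\zeta_i]$, with independent logistic variables $\zeta_i$. For fixed $\zeta$ it is a layer of threshold units, which partitions the cube into at most $N/2$ cells. Given such a partition $\Pi$, let $Y_\Pi(f)$ be the sum over its cells of the size of the larger label class in the cell. The later layers see only the cell, so the accuracy is at most $\max_\Pi Y_\Pi(f)/N$. Conversely, large weights and Lemma 1 approach $Y_\Pi(f)/N$ for each $\Pi$.

Let $f$ be uniformly random. A cell of size $j$ contributes $(j+E_j)/2$ in expectation, where $E_j$ is the expected absolute value of a sum of $j$ independent uniform signs. We have
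$$E_1=E_2=1,\quad E_3=E_4=\tfrac32,\quad E_5=E_6=\tfrac{15}8,\quad E_7=E_8=\tfrac{35}{16},$$
and $E_j\le\sqrt j$ for $j\ge9$. In all cases $E_j\le(j+3)/4$, with equality for $j=1$ and $j=3$. Consequently
$$\mathbb E\,Y_\Pi\le\frac58N+\frac38\cdot\frac N2=\frac{13}{16}N.$$
The layer $(x_1\wedge x_2,x_3,\dots,x_n)$ has $N/2$ cells, all of size 1 or 3, so it attains equality.

Changing one label changes $Y_\Pi$ by at most 1. By the bounded differences inequality (McDiarmid, 1989), $Y_\Pi$ deviates from its mean by more than $n^{3/2}\sqrt N$ with probability at most $2e^{-2n^3}$. There are at most $2^{n^2}$ threshold functions on $H_n$, hence at most $2^{n^3}$ partitions. A union bound leaves a failure probability of at most $2^{n^3+1}e^{-2n^3}\le2^{-n^3}$. □

## 5 Conclusion

We have determined how far the width in the classification theorem of Le Roux and Bengio (2010) can be reduced for binary stochastic units and large $n$. If the right label only has to be the more probable one, exactly one unit can be removed from every hidden layer, at essentially the same depth. If the right label must have probability at least $\frac12+2n^{5/4}2^{-n/4}$ on every input, no unit can be removed from the first hidden layer, whatever the depth.

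The networks of Theorem 3 are not practical classifiers. A majority of $R$ passes multiplies a small advantage by at most $O(\sqrt R)$, so Theorem 5 forces any network of width $n-1$ to use exponentially many passes to classify every input of a typical function reliably. Our construction relies on polynomials of exponential degree, and we have proved only that its advantage is positive. We leave open whether an advantage of $2^{-O(n)}$ can always be reached at width $n-1$.
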